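# Quadratic-Gaussian Soft Watermarking Games with Unrestricted Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the soft watermarking game, in which a Gaussian watermark is hidden in an independent Gaussian host of power $\sigma_s^2$ and is estimated in mean square after an attack. The encoder and the attacker have expected squared-distortion budgets $P_E$ and $P_A$, the attacker knows the encoder, and there is no secret key. Mıhçak, Akyol, Başar and Langbort solved the scalar game for linear encoders and left open whether other encoders can do better. We show that their solution is optimal among all Borel encoders, at every block length, if $P_E\ge\frac{29}{4}\sigma_s^2$ or $P_A\ge\frac32\sigma_s^2$. In the scalar game it is also optimal if $2P_A\ge\sigma_s^2+P_E$. Some condition is necessary: it is strictly suboptimal if $P_E\le\sigma_s^2/2$ and $P_A\le\sigma_s^2/25$. Wherever it is suboptimal, we determine the minimax cost up to an absolute constant factor in $P_A$. The exact boundary between the two regimes remains open.

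## 1 Introduction

A robust watermarking system hides information in a host signal so that it survives any attack of limited distortion. For a discrete message the figure of merit is capacity, and the resulting games were analyzed in [2, 3]. The form of the constraints matters there: the Gaussian capacity is zero when distortion is limited only in expectation [2].

Mıhçak, Akyol, Başar and Langbort [1] introduced *soft* watermarking, where the hidden information is a real number and the receiver is an estimator. Their main theorem solves the scalar quadratic-Gaussian game when the encoder is linear. This is an upper bound on the unrestricted minimax cost. They leave open its tightness [1, Remark 1], the vector case, and the comparison with compression followed by digital data hiding.

Related problems point in both directions. Without a host, linear coding is optimal against a power-limited jammer [4]. With known interference and a fixed Gaussian channel, nonlinear zero-delay codes outperform linear ones [5]. For Witsenhausen's problem, the region of linear optimality was recently determined in [6]. In the last two problems the noise is fixed, whereas here the channel is chosen after the encoder. We know of no earlier result on the tightness of the bound in [1].

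In this paper we remove both the linearity restriction and the restriction to scalars. We prove that the solution of [1] is exactly optimal at every block length outside a bounded set of normalized budgets $(P_E/\sigma_s^2,P_A/\sigma_s^2)$. We also prove that it is suboptimal whenever both normalized budgets are small.

The converses use three attacks tailored to the encoder, each with a precedent.

- The first repeatedly resamples the host and embeds a fresh watermark. Random-walk and re-watermarking attacks appear in [7, 8], and the operator description of such chains is that of [9].
- The second averages two exchangeable marked signals, in the spirit of symmetrization for arbitrarily varying channels [10].
- The third pools signal values in pairs, as in optimal information disclosure [11].

Our contribution is to design these attacks so that, under the conditions above, they hold every encoder to the linear cost.

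Sec. 2 defines the game and recalls the linear solution. Sec. 3.1 constructs the strategies, Sec. 3.2 proves the two theorems, and Sec. 3.3 discusses them. Sec. 4 gives examples and Sec. 5 concludes.

## 2 Preliminaries

### 2.1 Notation

For random vectors in $\mathbb R^n$, let $\langle V,W\rangle=\frac1n\mathbb E(V\cdot W)$ and $\|V\|^2=\langle V,V\rangle$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $t_+=\max(t,0)$.

### 2.2 Problem Definition

The watermark $X\sim\mathcal N(0,\sigma_x^2I_n)$ and the host $S\sim\mathcal N(0,\sigma_s^2I_n)$ are independent, and $\sigma_x,\sigma_s,P_E,P_A>0$. An encoder is a Borel map $U=g(X,S)\in\mathbb R^n$ with $\|U-S\|^2\le P_E$. An attack is a Markov kernel $\mu$ from $U$ to $Y\in\mathbb R^n$. It is admissible if its distortion $\|Y-U\|^2$ is at most $P_A$. The decoder is a Borel map $h$. The minimax cost is

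$$J_n^*=\inf_{g,h}\ \sup_{\mu\text{ admissible}}\ \|X-h(Y)\|^2 .$$

For $n=1$ this is problem (4) of [1].

Rescaling replaces $(P_E,P_A,J_n^*)$ by $(P_E/\sigma_s^2,P_A/\sigma_s^2,J_n^*/\sigma_x^2)$. **Outside the theorem statements we therefore take $\sigma_x=\sigma_s=1$.** We put $T=\mathbb E(X|U)$, so that $\mathbb ET=0$ and $\langle X,T\rangle=\|T\|^2$. The *gain* under an attack is $G=\|\mathbb E(X|Y)\|^2$. Every decoder then has cost at least $1-G$.

Let $J_L=1-G_L$ be the scalar minimax cost over linear encoders. Theorem 1 of [1] and its proof give

$$G_L=\max\Big\{\frac{(u-b^2)(u-P_A)_+}{u^2}:\ u>0,\ \ b^2\le u,\ \ u-2b+1\le P_E\Big\},\tag{1}$$

where $(u,b)$ describes the encoder $U=\sqrt{u-b^2}\,X+bS$.

If $P_A\ge(1+\sqrt{P_E})^2$, the attack $Y=0$ is admissible against every encoder, and $J_n^*=J_L=1$. We call the opposite case *non-trivial*. In it, the maximizer $(v,\beta)$ of (1) satisfies $P_E=v-2\beta+1$, and $v$ is the root of

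$$v^3-v\big[(1-P_E)^2+2P_A(1+P_E)\big]+2P_A(1-P_E)^2$$

strictly between $\max\{P_A,(1-\sqrt{P_E})^2\}$ and $(1+\sqrt{P_E})^2$. Define

$$\gamma=\frac{\beta^2}{v},\qquad \eta=1-\frac{P_A}{v},\qquad \tau=\frac1\eta-1,\qquad K=\frac{\eta}{1-\gamma},\qquad\bar\beta=1-\beta .$$

Stationarity of (1) along the active constraint reads $\bar\beta/(1-\gamma)+1/\eta=2$. Hence $0<\gamma<1$ and

$$\beta=\gamma+(1-\gamma)\tau,\qquad K\beta=1-\eta+K\gamma,\qquad K\bar\beta=2\eta-1,\tag{2}$$

$$P_A=K\beta(v-\beta),\qquad G_L=\eta(1-\gamma)=\frac{\eta^2}{K},\qquad 1+P_E-2P_A=\bar\beta(2+Kv).\tag{3}$$

## 3 Main Results

### 3.1 On Functional Forms of the Encoder and Attacker

The first lemma gives all our upper bounds, and the second underlies all our lower bounds.

**Lemma 1.** *If a scalar encoder satisfies $\mathbb E(X|U)=h(U)$ for an $L$-Lipschitz function $h$ on $\mathbb R$, then for every $n$,*

$$1-J_n^*\ge\|h(U)\|^2-L^2P_A .$$

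*In particular, $J_n^*\le J_L$.*

*Proof.* Apply the encoder and $h$ coordinatewise. Since $X\leftrightarrow U\leftrightarrow Y$ is a Markov chain,

$$\|X-h(Y)\|^2=\|X-h(U)\|^2+\|h(U)-h(Y)\|^2\le1-\|h(U)\|^2+L^2P_A.$$

For the optimal linear encoder, $\|h(U)\|^2=1-\gamma$ and $L^2=(1-\gamma)/v$. □

**Lemma 2.** *Fix an encoder and an observation $R$ jointly distributed with $U$. Put $\mathcal D(V)=\|V-\mathbb E(V|R)\|^2$. There is an attack with distortion $\mathcal D(U)$ and*

$$G\le\|\mathbb E(T|R)\|^2=\|T\|^2-\mathcal D(T).$$

*Proof.* The attacker draws $R'$ from the conditional law of $R$ given $U$, using fresh randomness, and outputs $Y=\mathbb E(U|R')$. The pairs $(U,R')$ and $(U,R)$ have the same law, and $T$ is a function of $U$. The Markov property gives $\mathbb E(X|R')=\mathbb E(T|R')$. Since $Y$ is a function of $R'$, the bound on $G$ follows. □

**Lemma 3 (Re-embedding).** *Let $\Pi(q)=\sum_{k\ge0}p_kq^k$ with $p_k\ge0$ and $\Pi(1)\le1$. Suppose that $1-\Pi(q)\le A-Bq$ on $[0,1]$. Against every encoder there is an attack with*

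$$\|Y-U\|^2\le A\|U\|^2-B\|\mathbb E(U|S)\|^2,\qquad G\le\max_{0\le q\le1}(1-q)\Pi(q).$$

*Proof.* On square-integrable functions of $U$, define $QV=\mathbb E(\mathbb E(V|S)|U)$. This operator is self-adjoint, and $\langle V,QV\rangle=\|\mathbb E(V|S)\|^2$. Thus $0\le Q\le I$.

Start a Markov chain at $R_0=U$ and alternately apply the kernels $P_{S|U}$ and $P_{U|S}$. Then $\mathbb E(V|R_k)$ is obtained from $V$ by $k$ alternating conditional expectations, so $\|\mathbb E(V|R_k)\|^2=\langle V,Q^kV\rangle$. Let $R=(k,R_k)$ with probability $p_k$, and let $R$ be constant with the remaining probability. Lemma 2 gives distortion at most $\langle U,(I-\Pi(Q))U\rangle$, which proves the first bound. Since $\mathbb ET=0$, it also gives $G\le G_0:=\langle T,\Pi(Q)T\rangle$.

Take $V=\Pi(Q)T$. Independence of $X$ and $S$ gives $G_0=\langle X,V\rangle=\langle X,V-\mathbb E(V|S)\rangle$. By Cauchy–Schwarz and the spectral theorem,

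$$G_0^2\le\langle V,(I-Q)V\rangle=\langle T,(I-Q)\Pi(Q)^2T\rangle\le G_0\max_{0\le q\le1}(1-q)\Pi(q).\qquad\square$$

**Lemma 4 (Reflection).** *Fix an encoder and $0<\epsilon\le\frac15$. There is $\omega\in[0,1]$ such that*

$$w:=P_E+\frac{\epsilon^2-\omega}{\epsilon(1-\epsilon)}\ \ge\ (1-\epsilon)P_E+\epsilon\tag{4}$$

*and the following holds. For every $m>0$ with $m(1+\frac73\epsilon)\le1$, some attack has distortion at most $mw$ and satisfies, for all $\delta>0$,*

$$G\le\frac{(1+\delta)^2}{4}\cdot\frac{\delta+m(\epsilon+\omega)}{(\delta+m\epsilon)(\delta+m+m\epsilon)}.\tag{5}$$

*Proof.* Let $Z=(X,S)$, and let $U_1$ be the $L^2$ projection of $U$ onto the linear functions of $Z$. The vector $S+\epsilon U_1$ consists of $n$ linear forms in $Z$. We can therefore choose orthonormal coordinates $Z=(Z',Z'')\in\mathbb R^n\times\mathbb R^n$ in which it depends only on $Z''$.

For a square-integrable function $V$ of $Z$, let $V_{ij}$ be its Hermite component of degree $i$ in $Z'$ and degree $j$ in $Z''$. Put $\omega=\|S_{10}\|^2$. Since $Z'$ has dimension $n$, we have $\|X_{10}\|^2+\|S_{10}\|^2=1$. Consequently

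$$\|X_{01}\|^2=\omega,\qquad\|X_{10}\|^2=\|S_{01}\|^2=1-\omega,\qquad U_{10}=-S_{10}/\epsilon .\tag{6}$$

In particular, $P_E\ge\|U_{10}-S_{10}\|^2=(1+\epsilon)^2\omega/\epsilon^2$. This proves (4), because $(1-\epsilon)(1+\epsilon)^2\ge1$.

Let $N\sim\mathcal N(0,I_n)$ be independent of $Z$. Choose one of the following observations independently, and include the choice in $R$.

| Probability | Observation |
|---|---|
| $m(1-5\epsilon)$ | $Z''$ |
| $2m\epsilon$ | $Z$ and $\tilde Z=(-Z',N)$, in uniformly random order |
| $\frac{16}{3}m\epsilon$ | $Z$ and $\tilde Z=(-\frac12Z'+\frac{\sqrt3}{2}N,\ Z'')$, in uniformly random order |
| $1-m(1+\frac73\epsilon)$ | $Z$ |

Both pairs $(Z,\tilde Z)$ are exchangeable, so the conditional mean of $V$ given either one is $\frac12(V(Z)+V(\tilde Z))$. Let $(r',r'')$ be the correlations in the two blocks, namely $(-1,0)$ or $(-\frac12,1)$. By Mehler's formula, the squared estimation error is $\frac12\sum(1-(r')^i(r'')^j)\|V_{ij}\|^2$. Hence $\mathcal D(V)=m\sum\ell_{ij}\|V_{ij}\|^2$, where, with $0^0=1$,

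$$\ell_{ij}=(1-5\epsilon)(1-0^i)+\epsilon\big(1-(-1)^i0^j\big)+\tfrac83\epsilon\big(1-(-\tfrac12)^i\big).$$

We have $\ell_{00}=0$ and $\ell_{10}=1+\epsilon$. For $j\ge1$, we have $\ell_{0j}=\epsilon$ and $\ell_{1j}=1$. For $i\ge2$, we have $0\le\ell_{ij}\le1-5\epsilon+2\epsilon+3\epsilon=1$.

Thus only $\ell_{10}$ exceeds one. Since $S=S_{10}+S_{01}$,

$$\frac{\mathcal D(U)}m\le\|U-S\|^2+\Big[(1+\epsilon)\|U_{10}\|^2-\|U_{10}-S_{10}\|^2\Big]+\Big[\epsilon\|U_{01}\|^2-\|U_{01}-S_{01}\|^2\Big].$$

By (6), the first bracket equals $-(1+\epsilon)\omega/\epsilon$. Maximizing the second over $U_{01}$ bounds it by $\epsilon(1-\omega)/(1-\epsilon)$. The total is at most $w$.

Finally, Lemma 2 and $\langle X,T\rangle=\|T\|^2$ give

$$G\le(1+\delta)\langle X,T\rangle-\sum_{i,j}(\delta+m\ell_{ij})\|T_{ij}\|^2\le\frac{(1+\delta)^2}{4}\Big[\frac{1-\omega}{\delta+m+m\epsilon}+\frac{\omega}{\delta+m\epsilon}\Big],$$

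where we completed squares and used (6). This is (5). □

**Lemma 5 (Pooling).** *Let $n=1$ and $A>0$. Against every encoder there is an attack with distortion at most $A$ and*

$$G\le\frac{\|U\|^2-\langle U,S\rangle^2}{4A}.$$

*Proof.* Write $T=t(U)$ and $b=\langle U,S\rangle$. The measures $t_+\,dP_U$ and $(-t)_+\,dP_U$ have equal mass and finite first moments. By Kantorovich–Rubinstein duality [12], they have a coupling $\chi$ with

$$\kappa:=\int|y-y'|\,\chi(dy,dy')=\sup_{f\ 1\text{-Lipschitz}}\langle T,f(U)\rangle .$$

For such $f$, we have $\langle T,f(U)\rangle=\langle X,f(U)-f(bS)\rangle\le\|U-bS\|$. Hence $\kappa^2\le\|U\|^2-b^2$.

Define a label $R$ as follows. On $\{T=0\}$, let $R=(U,U)$. On $\{T\ne0\}$, let $R=(y,y')$ and $U$ have the joint measure

$$\chi(dy,dy')\Big[\frac{\delta_y}{t(y)}+\frac{\delta_{y'}}{|t(y')|}\Big],$$

where $\delta_y$ is a point mass. This has the correct $U$-marginal, and $\mathbb E(T|R)=0$.

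Put $d_U=\operatorname{Var}(U|R)$ and $d_T=\mathbb E(T^2|R)$. Given $R$, the variable $U$ takes at most two values, so $T$ is affine in $U$. Therefore

$$\mathbb E\sqrt{d_Ud_T}=\mathbb E\,|\mathbb E(TU|R)|=\kappa.$$

If $\mathbb Ed_U\le A$, Lemma 2 applied to $R$ gives gain zero. Otherwise, since $d_T>0$ whenever $d_U>0$, there is $\lambda>0$ with

$$\mathbb E(d_U;\,d_T>\lambda d_U)\le A\le\mathbb E(d_U;\,d_T\ge\lambda d_U).$$

Reveal only $R$ when $d_T>\lambda d_U$, and reveal $(R,U)$ when $d_T<\lambda d_U$. Randomize ties so that the distortion equals $A$. Lemma 2 gives

$$G+\lambda A\le\mathbb E\min(d_T,\lambda d_U)\le\sqrt\lambda\,\kappa,$$

and so $G\le\kappa^2/(4A)$. □

The last lemma supplies nonlinear encoders. Its distortion estimate is an instance of the known comparison between the quadratic Wasserstein distance and a negative Sobolev norm [13]. For $f$ with $\mathbb Ef(S)=0$ and coefficients $f_k$ in the orthonormal Hermite basis, put $H(f)=\sum_{k\ge1}f_k^2/k$.

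**Lemma 6 (Tilting).** *Let $n=1$. Let $f$ be bounded and $L$-Lipschitz with $\mathbb Ef(S)=0$, and let $\xi$ be bounded and odd. Suppose that $c=\theta\sup|\xi|\sup|f|\in(0,1)$ and*

$$\theta^2\,\|\xi(X)\|^2\,H(f)\,\frac{\operatorname{artanh}c}{c}\le P_E .$$

*Then, at every block length,*

$$1-J_n^*\ge\theta^2\langle X,\xi(X)\rangle^2\big(\|f(S)\|^2-L^2P_A\big).$$

*Proof.* Let $F(u)=\int_{-\infty}^uf\varphi$. The Hermite identity $(\mathrm{He}_{k-1}\varphi)'=-\mathrm{He}_k\varphi$ gives $\int F^2/\varphi=H(f)$. For $0\le t\le1$, define $U_t$ by

$$\Phi(U_t)+t\theta\xi(X)F(U_t)=\Phi(S).$$

Then $U_0=S$, and given $X$ the density of $U_t$ is $(1+t\theta\xi(X)f)\varphi$. Differentiate in $t$ and average over the sign of $X$ to get

$$\|\dot U_t\|^2=\theta^2\,\mathbb E\int\frac{\xi(X)^2F^2}{(1-t^2\theta^2\xi(X)^2f^2)\,\varphi}\le\frac{\theta^2\|\xi(X)\|^2H(f)}{1-t^2c^2}.$$

Let $U$ be the value of $U_t$ at $t=1$. Then $\|U-S\|^2\le\int_0^1\|\dot U_t\|^2dt\le P_E$. Moreover $U$ is standard normal and $\mathbb E(X|U)=\theta\langle X,\xi(X)\rangle f(U)$. Apply Lemma 1. □

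### 3.2 Characterization of the Minimax Cost

**Theorem 1.** *The optimal linear system is optimal among all Borel encoders and decoders in the following cases.*

**(a)** *If $P_E\ge\frac{29}{4}\sigma_s^2$ or $P_A\ge\frac32\sigma_s^2$, then $J_n^*=J_L$ for every $n\ge1$. The same holds in the non-trivial case whenever $\eta\le1/e$.*

**(b)** *If $2P_A\ge\sigma_s^2+P_E$, then $J_1^*=J_L$.*

*Proof.* We may assume the non-trivial case. By Lemma 1, it suffices to find, for each encoder, an admissible attack with $G\le G_L$.

*Step 1 (A sufficient condition).* Write $s:=\gamma/(1-\gamma)=k+\vartheta$, where $k$ is an integer and $0\le\vartheta<1$. Set

$$\Pi(q)=\eta\,(q/\gamma)^k\,(1-\vartheta+\vartheta q/\gamma).$$

Then $\Pi(\gamma)=\eta$, $\Pi'(\gamma)=K$ and $\Pi(1)=\eta\Theta$, where

$$\Theta=(1+1/s)^k(1+\vartheta/s)\le e .$$

Suppose that $\eta\Theta\le1$, so that Lemma 3 applies. The function $(1-q)\Pi(q)$ is log-concave on $(0,1)$ and stationary at $\gamma$. Hence $G\le\eta(1-\gamma)=G_L$.

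Convexity of $\Pi$ and (2) give $1-\Pi(q)\le K\beta-Kq$. Also $\|\mathbb E(U|S)\|^2\ge2\beta\langle U,S\rangle-\beta^2$. The distortion is therefore at most

$$K\beta\big(\|U\|^2-2\langle U,S\rangle+\beta\big)\le K\beta(P_E-1+\beta)=K\beta(v-\beta)=P_A .$$

This proves optimality whenever $\eta\Theta\le1$, and in particular when $\eta\le1/e$. In Steps 2–4, assume that $P_E\ge\frac{29}4$ or $P_A\ge\frac32$.

*Step 2 (The case $\beta\ge1$).* By (2) and (3), $\tau\ge1$ and $2P_A\ge1+P_E$. So $P_A\ge\frac32$ under either hypothesis.

Suppose that Step 1 does not apply, that is, $1+\tau<\Theta$. Since $\Theta=2$ for $s\le1$, we have $s>1$. By (2),

$$P_A=\frac{(s+\tau)^2}{s(s+1)}\cdot\frac{\tau}{1+\tau}.$$

For $\tau\ge1$, this expression increases in $\tau$ and decreases in $s$.

- If $1<s<2$, then $\Theta=(1+1/s)(2-1/s)\le\frac94$. Hence $\tau<\frac54$ and $P_A\le\frac{81}{32}\cdot\frac59<\frac32$.
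- If $s\ge2$, then $\tau<e-1<\frac74$. Hence $P_A\le\frac{75}{32}\cdot\frac7{11}<\frac32$.

Both cases are contradictory, so Step 1 applies.

*Step 3 (The case $\beta<1$: choice of the attack).* We first show that

$$v\ge3+\tfrac32\bar\beta,\qquad4v+15\beta\ge25.\tag{7}$$

Both inequalities are clear if $v\ge\frac{25}4$, which holds when $P_E\ge\frac{29}4$. Otherwise $P_A\ge\frac32$ and $0<v-\beta<\frac{25}4$, so (2) gives

$$v=P_A\Big(1+\frac1\tau\Big)=P_A\Big(1+\frac1\beta+\frac{\bar\beta}{v-\beta}\Big)\ge\frac32\Big(1+\frac1\beta+\frac{4\bar\beta}{25}\Big).$$

The first inequality in (7) follows from $1/\beta\ge1+\bar\beta$. The second follows from

$$4v+15\beta\ge6.96+6/\beta+14\beta\ge6.96+2\sqrt{84}>25.$$

By (7) and the intermediate value theorem, there is $\epsilon\in(0,\frac15]$ with

$$v\epsilon(1-\epsilon)=\bar\beta+2\beta\epsilon.\tag{8}$$

We apply Lemma 4 with this $\epsilon$ and $m=P_A/w$, so that the distortion is at most $P_A$. It remains to check that $m(1+\frac73\epsilon)\le1$.

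From $2-1/\eta\ge\bar\beta$ we get $\eta\ge\frac12+\frac14\bar\beta$, and hence $P_A\le\frac v2-\frac34\bar\beta$. Next, (8) reads $\bar\beta(1-2\epsilon)=\epsilon(v-2-v\epsilon)$. Since $v\ge3$ and $\epsilon\le\frac15$, this gives $\bar\beta\ge\epsilon(v-\frac73)$. Using (4), $P_E=v-1+2\bar\beta$, and then (7), we obtain

$$\begin{aligned}w-(1+\tfrac73\epsilon)P_A&\ge\tfrac v2-1+2\epsilon-\tfrac{13}6v\epsilon+\tfrac{11-\epsilon}4\bar\beta\\&\ge\tfrac12+2\epsilon-\tfrac{13}6v\epsilon+3\bar\beta\\&\ge\tfrac12+\epsilon\big(\tfrac56v-5\big)\ \ge\ \tfrac12-\tfrac52\epsilon\ \ge\ 0 .\end{aligned}$$

*Step 4 (The case $\beta<1$: the gain).* In (5), take $\delta=2\eta-1=K\bar\beta>0$. The relation $mw=P_A$ gives

$$m\omega=m\epsilon^2+\epsilon(1-\epsilon)(mP_E-P_A).$$

Substitute $P_E=v+1-2\beta$ and $P_A=K\beta(v-\beta)$, and eliminate $v$ by (8). The result is

$$\delta+m(\epsilon+\omega)=K\big[\bar\beta^2-\beta^2\epsilon(1+\epsilon)\big]+m\big[\bar\beta+2\epsilon+2\beta\epsilon^2\big].$$

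Expanding now yields the identity

$$(\delta+m\epsilon)(\delta+m+m\epsilon)-K\big[\delta+m(\epsilon+\omega)\big]=\epsilon(1+\epsilon)(m-K\beta)^2 .$$

The right side is nonnegative, so (5) gives $G\le\eta^2/K=G_L$. This proves (a).

*Step 5 (The scalar case).* Let $n=1$ and $2P_A\ge1+P_E$. The pair $u=\|U\|^2$, $b=\langle U,S\rangle$ satisfies $b^2\le u$ and $u-2b+1\le P_E$. If $u\le P_A$, use $Y=0$.

If $P_A<u\le2P_A$, use the attack of Lemma 5 with $A=u/2$ with probability $2(1-P_A/u)$, and otherwise output $0$. The distortion is at most $P_A$. Even if the decoder is told which attack was used,

$$G\le(1-P_A/u)(u-b^2)/u\le G_L.$$

If $u>2P_A$, let $a(t)=t-\frac14(t+1-P_E)^2$, which decreases for $t\ge1+P_E$. Since $b\ge\frac12(u+1-P_E)>0$,

$$0\le u-b^2\le a(u)\le a(2P_A).$$

Lemma 5 with $A=P_A$ gives $G\le a(2P_A)/(4P_A)$. This is the objective of (1) at the feasible pair $\big(2P_A,\frac12(2P_A+1-P_E)\big)$, so it is at most $G_L$. □

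The second theorem concerns the remaining parameters.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every $n\ge1$.*

**(a)** *For all parameters,*

$$J_n^*\ge\sigma_x^2\frac{P_A}{P_A+P_E},\qquad\text{and either}\quad J_n^*=J_L\quad\text{or}\quad J_n^*\le\sigma_x^2\frac{CP_A}{CP_A+P_E}.$$

**(b)** *We have $J_n^*<J_L$ in each of these cases:*

1. *$P_E\le\sigma_s^2/2$ and $P_A\le\sigma_s^2/25$;*
2. *$P_E<2\sigma_s^2$ is fixed and $P_A$ is sufficiently small;*
3. *$P_A<\frac{1-\ln2}{2-\ln2}\sigma_s^2$ is fixed and $P_E$ is sufficiently small.*

*Proof. Step 1 (Lower bound).* Use Lemma 3 with $A=B=P_A/P_E$ and $\Pi(q)=1/(1+A(1-q))$. The distortion is at most $A\|U-\mathbb E(U|S)\|^2\le P_A$, and $G\le P_E/(P_A+P_E)$.

*Step 2 (Three scalar encoders).* In Lemma 6, take $\xi=\operatorname{sign}$ and $f(u)=\sin\nu u$ with $\nu\ge2$. Then $\|f(S)\|^2=\frac12(1-e^{-2\nu^2})>0.49$ and

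$$H(f)=e^{-\nu^2}\sum_{k\text{ odd}}\frac{\nu^{2k}}{k\,k!}\le\frac2{\nu^2}.$$

For $\nu=2$, summing the series gives $H(f)=0.1798\ldots<0.18$. Since $\sqrt3\operatorname{artanh}(1/\sqrt3)<1.15$, we obtain

$$1-J_n^*\ge\tfrac2\pi\theta^2(0.49-\nu^2P_A)\quad\text{if }\theta^2\le\tfrac13\text{ and }1.15\,\theta^2H(f)\le P_E.\tag{9}$$

The second encoder is binary quantization index modulation [14]. Round $S$ to the nearest point of $y_0+2\Delta\mathbb Z$ if $X\ge0$, and of $y_0+\Delta+2\Delta\mathbb Z$ otherwise. The distortion averages to $\Delta^2/3$ over $y_0\in[0,2\Delta]$, so some $y_0$ is feasible with $\Delta^2=3P_E$. On the two lattices $\mathbb E(X|U)=\pm\sqrt{2/\pi}$. Linear interpolation and Lemma 1 give

$$1-J_n^*\ge\frac2\pi\Big(1-\frac{4P_A}{3P_E}\Big).\tag{10}$$

The third encoder conveys $X$ exactly. Let $\rho_j$ be one plus the exponent of $2$ in $j$. Build an even 1-Lipschitz function $\psi$ from consecutive teeth on $[0,\infty)$. Tooth $j$ passes through the values $0,\rho_j,-\rho_j,0$ with slopes $\pm1$, so it has length $4\rho_j$. Let $\rho(y)$ be the height of the tooth containing $|y|$.

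Fix a level $x$ and put $k=\lfloor|x|\rfloor+1$. If $\rho(y)\ge k$, this level is attained within distance $4\rho(y)$ of $y$. Otherwise $|y|$ lies in a run of lower teeth of total length $4(2^k-k-1)$, and the run adjoins a tooth of height exactly $k$. In both cases

$$\operatorname{dist}(y,\psi^{-1}(x))^2\le16\rho(y)^2+4^{|x|+3}.$$

Since $\sum_{j\le M}\rho_j^3\le M\sum_{i\ge1}i^32^{1-i}=52M$, we have $\int_0^M\rho^2\le52M+208$. Given $\sigma>0$, averaging over a long interval therefore produces a shift $y_0$ with $\mathbb E\rho(S/\sigma+y_0)^2\le53$.

Let $U$ be the point nearest to $S$ with $\psi(U/\sigma+y_0)=X$, taking the smaller one in a tie. Then $\|U-S\|^2\le C_0\sigma^2$ for an absolute constant $C_0$. Lemma 1 with $\sigma^2=P_E/C_0$ gives

$$J_n^*\le C_0P_A/P_E.\tag{11}$$

*Step 3 (Upper bound in (a)).* Suppose that $J_n^*\ne J_L$. By Theorem 1, $\eta>1/e$ and $P_E<\frac{29}4$. Thus $0<\tau<2$ and $v<14$. By (2),

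$$P_E=(1-\gamma)\big[v+(1-\gamma)(\tau-1)^2\big]<15(1-\gamma),$$

so $1-J_n^*\ge G_L\ge P_E/(15e)$. Use this bound if $P_A\ge\frac1{25}$. Otherwise use (9) with $\nu^2=1/(4P_A)$ and $\theta^2=\min\{\frac13,P_E/(10P_A)\}$.

In both cases $1-J_n^*\ge c_0\min\{1,P_E/P_A\}$ for an absolute $c_0>0$. Together with (11) and $J_n^*\le1$, this gives $J_n^*/(1-J_n^*)\le CP_A/P_E$, which is the claim.

*Step 4 (Cases 1 and 3 of (b)).* Since $P_E=(\sqrt v-\sqrt\gamma)^2+1-\gamma$, we have

$$G_L\le\eta P_E\le P_E\Big(1-\frac{P_A}{(1+\sqrt{P_E})^2}\Big).\tag{12}$$

Let $P_A\le\frac1{25}$. If $P_E\le\frac1{15}$, then (9) with $\nu=2$ and $\theta^2=4.8P_E$ gives $1-J_n^*>P_E$. If $\frac1{15}\le P_E\le\frac12$, then (10) gives the same conclusion, because $\frac2\pi\big(1-\frac4{75P_E}\big)-P_E$ is concave and positive at both endpoints. With (12), this proves case 1.

For case 3, let $f(u)=|u|-\sqrt{2/\pi}$, so that $\|f(S)\|^2=1-\frac2\pi$. The covariance of the absolute values of two standard normals with correlation $r$ is

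$$\sum_kf_k^2r^k=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r-1\big).$$

Dividing by $r$ and integrating over $[0,1]$ gives $H(f)=1-\frac2\pi(2-\ln2)$.

Apply Lemma 6 to the centered version of $\min(|u|,M)$, with $\xi$ the identity clipped at $\pm M$. Letting $P_E\to0$ and then $M\to\infty$ gives

$$\liminf_{P_E\to0}\frac{1-J_n^*}{P_E}\ge\frac{1-\frac2\pi-P_A}{1-\frac2\pi(2-\ln2)}.$$

The right side exceeds $1-P_A$ exactly when $(1-P_A)(2-\ln2)>1$. By (12), case 3 follows.

*Step 5 (Case 2 of (b)).* We have $J_L=\gamma+(1-\gamma)P_A/v$. If $J_L/P_A$ stays bounded along a sequence $P_A\to0$, then $\gamma\to0$, so $\beta\to0$ and $v\to P_E-1$. Hence

$$\liminf_{P_A\to0}J_L/P_A\ge1/(P_E-1)_+.$$

For $P_E\le1$ this is infinite, and (11) suffices.

For $1<P_E<2$ we alter a linear encoder far in the tail, a device also used in [6]. Let $V=\sigma X$ and

$$U=\begin{cases}2M-V,&0\le V\le M\text{ and }S>M,\\ V+2M,&V>M,\\ V,&\text{otherwise.}\end{cases}$$

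Then $X=h(U)$ for the $(1/\sigma)$-Lipschitz function $h$ equal to $u/\sigma$ for $u\le M$ and to $|u-2M|/\sigma$ for $u\ge M$. By independence,

$$\|U-S\|^2=1+\sigma^2-4\,\mathbb E(M-V;\,0\le V\le M)\,\mathbb E(S-M)_++4M\,\mathbb E(V+M;\,V>M).$$

As $M\to\infty$, the subtracted term is $e^{-M^2/2+O(\ln M)}$ and the last term is $e^{-M^2/(2\sigma^2)+O(\ln M)}$. For $\sigma^2=P_E-1<1$, a large $M$ therefore makes the distortion strictly less than $P_E$. By continuity, the encoder remains feasible for some $\sigma^2>P_E-1$. Lemma 1 then gives $J_n^*\le P_A/\sigma^2$, which is less than $J_L$ for small $P_A$. □

### 3.3 Discussion on the System Behavior at Optimality

**Corollary 1 (No Gain from Block Coding).** *Under the conditions of Theorem 1(a), no keyless block scheme improves on symbol-by-symbol linear embedding.*

This includes compression followed by digital data hiding. For this model and these parameters, it settles the comparison raised in footnote 4 of [1].

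**Corollary 2 (Performance Bound).** *For all parameters, $J_1^*\ge1-P_E/(4P_A)$.*

This follows from Lemma 5 and $\|U\|^2-\langle U,S\rangle^2\le\|U-S\|^2$. For linear encoders the bound is inequality (70) of [1].

**Remark 1 (Large Host).** By (12), $J_L\ge1-P_E$. By (11), $J_n^*\le C_0P_A/P_E$. When $P_A\ll P_E\ll1$, linear embedding therefore conveys almost none of the watermark, while nonlinear embedding conveys almost all of it.

**Remark 2 (Order of Play).** Our attacks depend on the encoder, as the minimax formulation permits, but not on the decoder. We do not claim that the Gaussian-affine attack of [1] is adequate against nonlinear encoders. The converses do not cover systems with a secret key.

**Remark 3 (The Remaining Gap).** Table 1 shows how closely the theorems locate the transition near the two axes. We do not claim that these constants are sharp.

| Regime | Linear encoding is suboptimal | Linear encoding is optimal |
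|---|---|---|
| $P_E$ fixed, $P_A$ small, any $n$ | $P_E<2$ | $P_E\ge29/4$ |
| $P_A$ fixed, $P_E$ small, $n=1$ | $P_A<\frac{1-\ln2}{2-\ln2}\approx0.235$ | $P_A>1/2$ |

**Table 1.** Location of the transition, with budgets in units of $\sigma_s^2$.

## 4 Numerical Results

Table 2 evaluates the results at four points. In the first three rows the root of the cubic is $v=8$, $4$ and $5/4$, respectively.

| $P_E$ | $P_A$ | Linear cost $J_L$ | Unrestricted cost | Source |
|---|---|---|---|---|
| $8$ | $60/23$ | $511/1472$ | $J_n^*=511/1472$ for all $n$ | Theorem 1(a) |
| $3$ | $2$ | $5/8$ | $J_n^*=5/8$ for all $n$ | Theorem 1(a) |
| $1/4$ | $5/8$ | $9/10$ | $J_1^*=9/10$ | Theorem 1(b) |
| $1/10$ | $1/100$ | at least $9/10$ | $1/11\le J_n^*<0.449$ for all $n$ | Theorem 2(a), (10), (12) |

**Table 2.** Linear and unrestricted costs for $\sigma_x=\sigma_s=1$.

## 5 Conclusions

We have solved the keyless quadratic-Gaussian soft watermarking game, for arbitrary encoders and block lengths, outside an explicit bounded set of normalized budgets. There the linear system of [1] is optimal. When the host is large compared with both budgets it is strictly suboptimal, and the ratio of costs is unbounded. The exact boundary of linear optimality, and the exact cost where linear encoding fails, remain open.
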